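# Minimax Pricing in High Dimensions with Change-Points: Exploring Only for the Price Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices a product for $T$ consecutive consumers. Demand follows an $s$-sparse generalized linear model (GLM) in $d$ covariates, and its parameter changes at $\Upsilon_T$ unknown times. Zhao, Jiang, Yu and Chen (2023) obtained regret $O(s\sqrt{\Upsilon_TT}\log(Td))$ for well-separated changes and conjectured that the factor $s$ is unavoidable. We show that it can be removed entirely. Let $K=\Upsilon_T+1$, and let $K_\beta\le K$ count the segments on which the price sensitivity is constant. In their model, our calibrate-and-audit dynamic pricing (CADP) policy has regret
$$O\Big(\sqrt{(K_\beta+\log T)\,T\log T}+\min\big\{Ks\log(Td),\ \sqrt{KT\log(Td)}\big\}\Big).$$
The policy knows none of $s$, $K$ and $K_\beta$. It needs no condition on the size or spacing of the changes, and no eigenvalue condition. We also treat sensitivities that are sparse functions of the covariates. A minimax lower bound matches our upper bound up to logarithmic factors, and up to constants in a broad high-dimensional regime.

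## 1. Introduction

An online seller may record thousands of features for each visitor. To turn these into prices, it has to learn how much the visitor wants the product (the *baseline utility*) and how quickly demand falls with price (the *price sensitivity*). Price experiments help with this, but each one costs revenue.

Both quantities can change over time, and they need not change together. A promotion or a news story may alter which of many features predict a purchase while leaving the response to price intact. A policy that restarts after every change pays to relearn the whole model by experiment.

This is how the policy of Zhao et al. (2023) works. They study a sparse GLM with one price coefficient. Under a signal-to-noise ratio (SNR) condition on the changes and an eigenvalue condition on the covariates, their Theorem 1 bounds the regret by
$$C\sqrt{\Upsilon_TT}\,\big(\kappa_{\min}^{-2}\vee s\log(Td)\big),$$
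where $\kappa_{\min}$ is the smallest change. An extra assumption on mixtures of GLMs removes $\kappa_{\min}^{-2}$. They prove a lower bound of order $\sqrt{\Upsilon_TT}/\log\Upsilon_T$ and conjecture that it can be raised to $s\sqrt{\Upsilon_TT}$.

We determine how the regret depends on sparsity and on each kind of change. The baseline can be learned from ordinary sales, so its complexity is added to the cost of exploration instead of multiplying it.

### 1.1. List of Contributions

- **A regret bound without the factor $s$.** Corollary 1 gives the bound in the abstract. It is at most $C\{\sqrt{KT\log(Td)}+\sqrt T\log T\}$ for every $s$, and a polynomial-time version of CADP attains this last bound. This disproves the conjecture. The SNR, eigenvalue and mixture assumptions are all dropped.

- **A separation between two kinds of change.** Only changes of the sensitivity enter the exploration term. A change of the baseline costs $O(s\log(Td))$. Theorem 1 proves this separation in a larger model, where the sensitivity may also depend on covariates.

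- **A matching lower bound.** Theorem 2 shows that both terms are necessary, in the sparse regime and in the dense regime of each.

Section 2 sets up the model, Section 3 describes CADP, and Section 4 states the guarantees. Section 5 lists what remains open. Complete proofs are in the Appendix.

### 1.2. Related Literature

**Dynamic pricing with demand learning.** With known sensitivity, sparse stationary models admit regret $O(s\log d\log T)$ (Javanmard and Nazerzadeh 2019). Unknown sensitivity can force regret $\sqrt T$ through an uninformative price (Broder and Rusmevichientong 2012), a device that our lower bound reuses. For covariate-dependent sensitivity, Ban and Keskin (2021) obtain $\widetilde O(s\sqrt T)$, and Xu and Wang (2024) and Zhao, Jiang and Yu (2024) obtain $\widetilde O(\sqrt{dT})$. Chai et al. (2024) reach $\widetilde O(\sqrt T)$ for stationary linear demand when $T>d^4$, under conditions on the covariate distribution.

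Estimating the slope separately from the baseline goes back to Nambiar et al. (2019) and Bu et al. (2022), who treat stationary additive demand $bp+g(z)$. Besbes and Zeevi (2015) exploit the fact that the local level and slope of demand suffice to find the optimal price. Our pricing rule builds on both ideas. The added difficulty is that, under a nonlinear link, an unnoticed change of the baseline biases the slope estimate.

**Pricing with change-points.** Keskin and Zeevi (2017) treat the covariate-free problem. The closest paper after Zhao et al. (2023) is Jiang and Zhao (2026). They remove the SNR condition and obtain $\widetilde O(\sqrt{KdT})$, with a matching lower bound, for i.i.d. covariates and a dense, covariate-dependent sensitivity. They also adapt to gradual drift, which we do not study, and they bound the utilities instead of $\|\theta_t\|_1$. Their bound does not use sparsity, is vacuous when $Kd\ge T$, and charges all changes equally. Our references to statements of Zhao et al. (2023) are to the arXiv version.

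**Tracking and non-stationary bandits.** Our estimator combines the product update of Cesa-Bianchi et al. (2007), fixed share (Herbster and Warmuth 1998), a prior on learning rates (Koolen and van Erven 2015), and a sparsity prior (see Gerchinovitz 2013). Random exploration on many time scales is used by Auer et al. (2019), Chen et al. (2019), Wei and Luo (2021), and Jiang and Zhao (2026). Zhang (2026) uses dyadic subroutines to notice when a main learner falls behind a switching comparator. Our audit belongs to this family. It measures the accumulated slope error up to a constant factor and does not amplify baseline errors.

**Notation.** Intervals are sets of consecutive integers, $[k]=\{1,\dots,k\}$, and $\|v\|_0$ counts nonzero entries. We assume $T\ge2$ and put $J=\lfloor\log_2T\rfloor+1$. The positive constants $c,C$ may change between lines. They depend only on the GLM family, the price range, the two experimental prices, and the constants in Assumptions 1 and 2.

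## 2. Problem Formulation

### 2.1. Model Setup

In period $t\in[T]$ the seller sees $z_t\in\mathbb R^d$, whose first coordinate is $1$. Let $w_t$ consist of the first $q\le d$ coordinates of $z_t$. The seller posts $p_t\in[p_l,p_u]$. Given the past and the whole covariate sequence, the demand $y_t$ has density
$$\exp\big[\{y\,u_t(p_t)-\psi(u_t(p_t))\}/\phi\big],\qquad u_t(p)=a_t+b_tp,\quad a_t=z_t^\top\alpha_t,\quad b_t=w_t^\top\beta_t, \tag{1}$$
with respect to a known measure. The function $\psi$ and the scale $\phi>0$ are known. The deterministic parameters $\theta_t=(\alpha_t,\beta_t)$ are unknown. The expected revenue is $r_t(p)=p\,\psi'(u_t(p))$.

The model of Zhao et al. (2023) is the case $q=1$, after a constant coordinate is added to their covariates. The case $q=d$ is the heterogeneous-elasticity form of Ban and Keskin (2021).

**Assumption 1.** For all $t$:

(i) $\|z_t\|_\infty\le C_b$ and $\|\theta_t\|_1\le C_\theta$.

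(ii) $\|\alpha_t\|_0\vee\|\beta_t\|_0\le s$ and $\|\beta_t\|_0\le s_\beta$, where $s\in[d]$ and $s_\beta\in[q]$.

(iii) $\psi$ is smooth on $\mathbb R$ and $\psi''>0$.

**Assumption 2.** There is a known map $\varphi:\mathbb R^2\to[p_l,p_u]$ such that $p_t^*=\varphi(a_t,b_t)$ maximizes $r_t$, and
$$|\varphi(a,b)-\varphi(a',b')|\le C_\varphi(|a-a'|+|b-b'|),\qquad r_t(p_t^*)-r_t(p)\le C_r(p-p_t^*)^2 \tag{2}$$
for all $a,a',b,b'$ and all $p\in[p_l,p_u]$.

These are the two properties of the revenue used in the proof of Zhao et al. (2023); see their equation (4) and Appendix A. We assume them explicitly because uniqueness of the maximizer yields only continuity of $\varphi$. A Lipschitz map on the admissible pairs $(a,b)$ can always be extended to $\mathbb R^2$ and clipped. Assumption 2 holds for Gaussian, logistic and Poisson demand when $b_t\le-c$ and the price range contains the unconstrained optimum.

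**Evolution of the market.** The sequence $(\theta_t)$ is constant on each of at most $K$ intervals partitioning $[T]$. The sequence $(\beta_t)$ is constant on each of at most $K_\beta\le K$ intervals, which we call $\beta$-segments. The covariates may have any joint law that does not react to the seller's actions or to realized demand.

### 2.2. Pricing Policies and Performance Metric

A policy chooses $p_t$ from past observations, $z_t$ and its own randomness. Its regret is
$$R_T=\sum_{t=1}^T\mathbb E\{r_t(p_t^*)-r_t(p_t)\}.$$
The seller knows $T$, the constants above, and the upper bound $s_\beta$. The choice $s_\beta=q$ is always valid, so no sparsity information is needed when $q=1$. The seller does not know $s$, $K$ or $K_\beta$.

With $L=\log(Tq)$, our results are stated through
$$\Phi(k)=\min\big\{\sqrt{s_\beta kTL},\ (kL)^{1/3}T^{2/3}\big\},\qquad \Psi=\min\big\{Ks\log(Td),\ \sqrt{KT\log(Td)}\big\}. \tag{3}$$

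## 3. The Calibrate-and-Audit Dynamic Pricing Algorithm

CADP has three parts. A *forecaster* predicts the utility at the price the seller intends to post. A *tracker* estimates $\beta_t$ from experiments. An *audit* decides when to experiment more often.

Fix any two experimental prices $p^{(1)}<p^{(2)}$ in $[p_l,p_u]$. Let $\sigma(y)=1/(1+e^{-y})$, and let $H(u)$ be the mean of $\sigma(y)$ under (1) with natural parameter $u$. Put $G=2C_bC_\theta\max\{1,|p_l|,|p_u|\}$. Let $H_-$ and $H_+$ be the minimum and maximum of $H'$ on $[-2G,2G]$; Appendix A shows that $H_->0$. Set
$$\lambda_-=H_-\min\Big\{1,\frac{p^{(2)}-p^{(1)}}2\Big\},\quad \lambda_+=H_+\max\{1,p_u-p_l\},\quad \eta_0=\min\Big\{\frac1{2G},\frac{\lambda_-}6\Big\}.$$

The forecaster and the tracker are copies of one estimator, in dimensions $k=d+q$ and $k=q$ respectively. Define the grid
$$\mathcal G_m(k)=\Big\{\nu\in\big(\tfrac{C_\theta}{Tk}\mathbb Z\big)^k:\ \|\nu\|_1\le C_\theta,\ \|\nu\|_0\le m\Big\}.$$
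It has at most $\{k(2Tk+1)\}^m\le(Tk)^{3m}$ points. The estimator keeps weights $W$ on pairs $(\eta,\nu)$, starting from the prior $\mu=(\mu_1+\mu_2)/2$.

- Under $\mu_1$, $\eta$ is uniform on $\{2^{-j}\eta_0:0\le j<J\}$. Independently, $\nu$ is uniform on the $2k$ vertices of the $\ell_1$-ball of radius $C_\theta$.
- Under $\mu_2$, $\eta=\eta_0$. We draw $m$ uniformly from $[k]$, and then $\nu$ uniformly from $\mathcal G_m(k)$.

The current estimate, and the update with a feature vector $x$ and a signal $X\in[-1,1]$, are
$$\hat\nu=\frac{\sum W(\eta,\nu)\,\eta\,\nu}{\sum W(\eta,\nu)\,\eta},\qquad W(\eta,\nu)\leftarrow\Big(1-\frac1T\Big)W(\eta,\nu)\big\{1+\eta\,x^\top(\nu-\hat\nu)X\big\}+\frac{\mu(\eta,\nu)}T. \tag{4}$$

### 3.1. Algorithm Description

CADP runs in phases $i=0,1,\dots$. Let $m(k)=s_\beta\wedge\lceil T/\Phi(k)\rceil$ and
$$B_i=2^i\Phi(J),\qquad D=8\,m(J)L,\qquad \rho_i=1\wedge\frac{B_i}T,\qquad \gamma_i=\frac D{16B_i}. \tag{5}$$
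Here $B_i$ is the experiment budget of phase $i$. We assume $B_0\le T$, since otherwise every policy satisfies Theorem 1. The *dyadic intervals* of a phase starting at $t_0$ are the sets $[t_0+l2^j,\ t_0+(l+1)2^j-1]$, for integers $j,l\ge0$, that lie in $[t_0,T]$.

> **Algorithm 1 (CADP).** When phase $i$ starts, draw an independent $U_I\sim\mathrm{Unif}(0,1)$ for each of its dyadic intervals $I$. Call $I$ *audited* if $U_I<\gamma_i$. In each period $t$ of the phase:
>
> **A. Calibration.** Let $(\check\alpha_t,\check\beta_t)$ be the forecaster's estimate and $\hat\beta_t$ the tracker's. Put $\hat u_t(p)=z_t^\top\check\alpha_t+p\,w_t^\top\check\beta_t$ and $\hat b_t=w_t^\top\hat\beta_t$. By bisection, find $\bar p_t\in[p_l,p_u]$ with
> $$\big|\bar p_t-\varphi\big(\hat u_t(\bar p_t)-\hat b_t\bar p_t,\ \hat b_t\big)\big|\le1/T. \tag{6}$$
> Let $\tilde p_t$ be the one of $p^{(1)},p^{(2)}$ farther from $\bar p_t$, taking $p^{(1)}$ in a tie.
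>
> **B. Pricing.** Draw independent $\omega_t\sim\mathrm{Ber}(1/2)$ and $\xi_t\sim\mathrm{Ber}(\rho_i)$. If $\omega_t=1$, and either $\xi_t=1$ or $t$ lies in an audited interval, *experiment* by posting $\tilde p_t$. Otherwise post $\bar p_t$. After an experiment, record
> $$X_t=\mathrm{sgn}(\tilde p_t-\bar p_t)\big\{\sigma(y_t)-H\big(\hat u_t(\bar p_t)+\hat b_t(\tilde p_t-\bar p_t)\big)\big\}. \tag{7}$$
>
> **C. Learning.** If $\omega_t=0$, update the forecaster with features $(z_t,\bar p_tw_t)$ and signal $Z_t=\sigma(y_t)-H(\hat u_t(\bar p_t))$. If $\omega_t=\xi_t=1$, update the tracker with features $w_t$ and signal $X_t$.
>
> **D. Audit.** If an audited interval $I$ ends at $t$ and $U_I<\chi(I)/(16B_i)$, with $\chi$ defined in Section 3.2, raise an *alarm* and start phase $i+1$ at $t+1$.

Neither estimator is ever restarted. Their errors are
$$e_t=u_t(\bar p_t)-\hat u_t(\bar p_t),\qquad \delta_t=b_t-\hat b_t.$$
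Rule (6) makes the loss at $\bar p_t$ of order $e_t^2+\delta_t^2$. The forecaster therefore needs to be accurate only at $\bar p_t$, which is exactly where it is trained. It never has to separate the effect of price from the effect of the covariates. This is why the baseline needs no exploration.

### 3.2. An Audit Subroutine

For $\nu\in\mathcal G_{m(J)}(q)$, put $\Delta_t(\nu)=w_t^\top\nu-\hat b_t$ and $\mathrm{pen}(\nu)=8L(\|\nu\|_0\vee1)$, so that $\mathrm{pen}(\nu)\le D$. For an interval $I$, define
$$S_I(\nu)=\sum_{t\in I}\big\{\eta_0\Delta_t(\nu)\,\omega_tX_t-\eta_0^2\Delta_t(\nu)^2\big\},\qquad V(I)=\max\sum_j\big\{S_{I_j}(\nu_j)-\mathrm{pen}(\nu_j)\big\}. \tag{8}$$
The maximum is over all families of disjoint intervals $I_j\subseteq I$, including the empty family, and over all grid points $\nu_j$. Thus $V(I)$ measures the evidence that a piecewise constant sensitivity would have beaten the tracker on $I$. It is observable whenever $I$ lies inside an audited interval.

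For adjacent intervals $I'$ and $I''$,
$$0\le V(I'\cup I'')-V(I')-V(I'')\le D. \tag{9}$$
The first inequality follows by joining two families. For the second, at most one member of a family crosses the boundary, and cutting it in two costs one more penalty.

For a dyadic interval $I$ with halves $I',I''$, let $\chi(I)\in[0,D]$ be the difference in (9). For a singleton, $S_I(\nu)\le1/4<\mathrm{pen}(\nu)$, so $V(I)=0$, and we put $\chi(I)=0$. These differences telescope, so no evidence is counted at two scales.

Let $\mathcal T_i$ be the set of periods in phase $i$, which is empty if the phase never starts. Put
$$P_i=\mathbb P(\mathcal T_i\ne\varnothing),\qquad \mathcal L_i=\mathbb E\sum_{t\in\mathcal T_i}\delta_t^2,\qquad \mathcal E_i=\mathbb E\sum_{t\in\mathcal T_i}e_t^2,\qquad B_*=\Phi(K_\beta+J).$$

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and $B_*\le T$. Then:*

*(i) $B_iP_{i+1}\le C(\mathcal L_i+\mathcal E_i+P_i)$ for every $i$.*

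*(ii) $\sum_i\mathcal L_i\le C\big(B_*+\sum_iB_iP_i+\sum_i\mathcal E_i\big)$.*

Part (i) says that an alarm is unlikely before the errors reach the order of the budget. Part (ii) says that the tracker's error cannot grow far beyond the budget unnoticed. Neither requires any individual change to be detectable.

## 4. Theoretical Guarantees of the CADP Algorithm

### 4.1. Regret Analysis of CADP

**Theorem 1.** *Under Assumptions 1 and 2, CADP satisfies*
$$R_T\le C\big\{\Phi(K_\beta+\log T)+\Psi\big\},$$
*with $\Phi$ and $\Psi$ defined in (3).*

The first term involves only the sensitivity, through $q$, $s_\beta$ and $K_\beta$. The baseline appears only in $\Psi$.

**Corollary 1.** *Let $q=1$, as in Zhao et al. (2023). Under Assumptions 1 and 2,*
$$R_T\le C\sqrt{(K_\beta+\log T)\,T\log T}+C\min\big\{Ks\log(Td),\ \sqrt{KT\log(Td)}\big\}.$$
*If the forecaster uses the prior $\mu_1$ in place of $\mu$, the bound holds with the minimum replaced by its second entry. This version needs $O(T(d+T)\log T)$ arithmetic operations and $O(T\log T)$ evaluations of $\varphi$ and $H$.*

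**Comparison with earlier bounds.** For $\Upsilon_T\ge1$, the polynomial-time version already improves the bound of Zhao et al. (2023) by a factor of order at least $s$. When $\Upsilon_T\ge\log T$, the factor is at least of order $s\sqrt{\log(Td)}$. The result covers in particular the instances that satisfy their SNR and eigenvalue conditions. So the conjectured lower bound $\Omega(s\sqrt{\Upsilon_TT})$ fails whenever $s/\log(Td)\to\infty$.

The bound is also below $\sqrt{sKT}$, the sparse analogue of the rate of Jiang and Zhao (2026), once $s$ exceeds $C\log^2(Td)$. For example, take $d=T$, $s=K=T^{1/4}$ and $K_\beta=1$. Ignoring logarithms, $s\sqrt{KT}=T^{7/8}$ and $\sqrt{sKT}=T^{3/4}$, whereas Corollary 1 gives $T^{1/2}$.

**A Sketch of Proofs.**

**Step 1: Three sources of regret.** By (6), the regret is at most a constant times the expected number of experiments, plus a constant times $\sum_i\mathcal E_i+\sum_i\mathcal L_i$.

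**Step 2: The two estimators.** One lemma covers both. It gives $\sum_i\mathcal E_i\le C\Psi$ for the forecaster, whatever prices are used. For the tracker it gives $\mathcal L_i\le C(B_*P_i+\mathcal E_i)$ once $B_i\ge B_*$. The forecast error $\mathcal E_i$ is not divided by the exploration rate, because the tracker samples its periods at random.

**Step 3: The budgets.** Step 2 and Proposition 1(i) show that $B_iP_i$ decays geometrically beyond the scale $B_*$, apart from terms bounded by $\mathcal E_i$. This controls the experiments. Proposition 1(ii) then controls the tracker's error in all phases, including those with too small a budget.

### 4.2. A Minimax Lower Bound on the Regret

Consider unit-variance Gaussian demand with $[p_l,p_u]=[1/2,5/2]$, $C_b=1$ and $C_\theta=4$. Let $\mathcal P$ contain the instances with parameters $(d,q,s,s_\beta,K,K_\beta)$ that satisfy Assumption 1 and have $(a_t,b_t)\in[3/2,5/2]\times[-3/2,-1/2]$. Assumption 2 holds on $\mathcal P$, with $\varphi(a,b)=-a/(2b)$ on this rectangle.

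**Theorem 2.** *Let $2\le s\le d$, $\ 2\wedge q\le s_\beta\le s\wedge q$ and $K_\beta\le K\le T$. Put $\ell_\alpha=\log(2\lfloor d/s\rfloor)$ and $\ell_\beta=\log(2\lfloor q/s_\beta\rfloor)$, and suppose that $K\ell_\alpha\vee K_\beta\ell_\beta\le T$. Then every policy satisfies*
$$\sup_{\mathcal P}R_T\ge c\min\big\{\sqrt{s_\beta K_\beta T\ell_\beta},\ (K_\beta\ell_\beta)^{1/3}T^{2/3}\big\}+c\min\big\{Ks\ell_\alpha,\ \sqrt{KT\ell_\alpha}\big\}$$
*for a numerical constant $c>0$. This holds even if the covariates are i.i.d. with identity second-moment matrix and the policy knows all the parameters of the class.*

Theorems 1 and 2 determine the minimax regret over $\mathcal P$ up to logarithmic factors. They determine it up to constants in the following two cases. In both, fix $c_0>0$ and suppose that $d/s\ge(Td)^{c_0}$.

- If $q/s_\beta\ge(Tq)^{c_0}$ and $K_\beta\ge\log T$, the minimax regret is of order $\Phi(K_\beta)+\Psi$.
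- If $q=1$, $K\ge\log T$ and $s^2K\log d\ge T$, it is of order $\sqrt{KT\log d}$. The polynomial-time version of CADP attains it.

## 5. Conclusion and Discussion

The regret of high-dimensional pricing with change-points is the sum of an exploration cost, set by the price sensitivity, and a prediction cost. With one price coefficient, sparsity does not multiply $\sqrt{\Upsilon_TT}$.

Several questions remain. Logarithmic gaps persist outside the two cases above. The terms $Ks\log(Td)$ and, for large $s_\beta$, $\Phi$ are attained by enumerating sparse grids, and we make no polynomial-time claim for them. The lower bound is for Gaussian demand, and other links may be easier. Finally, the constants in CADP were chosen for the proof, and we have not tested the policy numerically.

## References

Auer P, Gajane P, Ortner R (2019) Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.

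Ban GY, Keskin NB (2021) Personalized dynamic pricing with machine learning: High-dimensional features and heterogeneous elasticity. *Management Sci.* 67(9).

Besbes O, Zeevi A (2015) On the (surprising) sufficiency of linear models for dynamic pricing with demand learning. *Management Sci.* 61(4).

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Oper. Res.* 60(4).

Bu J, Simchi-Levi D, Wang C (2022) Context-based dynamic pricing with partially linear demand model. *NeurIPS*.

Cesa-Bianchi N, Mansour Y, Stoltz G (2007) Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.

Chai J, Duan Y, Fan J, Wang K (2024) Localized exploration in contextual dynamic pricing achieves dimension-free regret. arXiv:2412.19252.

Chen Y, Lee CW, Luo H, Wei CY (2019) A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free. *COLT*.

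Gerchinovitz S (2013) Sparsity regret bounds for individual sequences in online linear regression. *JMLR* 14.

Herbster M, Warmuth MK (1998) Tracking the best expert. *Machine Learning* 32.

Javanmard A, Nazerzadeh H (2019) Dynamic pricing in high-dimensions. *JMLR* 20.

Jiang F, Zhao Z (2026) On non-stationary dynamic pricing: Adaptivity and optimality. arXiv:2607.24115.

Keskin NB, Zeevi A (2017) Chasing demand: Learning and earning in a changing environment. *Math. Oper. Res.* 42(2).

Koolen WM, van Erven T (2015) Second-order quantile methods for experts and combinatorial games. *COLT*.

Nambiar M, Simchi-Levi D, Wang H (2019) Dynamic learning and pricing with model misspecification. *Management Sci.* 65(11).

Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Wei CY, Luo H (2021) Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.

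Xu J, Wang YX (2024) Pricing with contextual elasticity and heteroscedastic valuation. *ICML*.

Zhang M (2026) Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

Zhao Z, Jiang F, Yu Y (2024) Contextual dynamic pricing: Algorithms, optimality, and local differential privacy constraints. arXiv:2406.02424.

Zhao Z, Jiang F, Yu Y, Chen X (2023) High-dimensional dynamic pricing under non-stationarity: Learning and earning with change-point detection. arXiv:2303.07570. Journal version: *Management Sci.*, doi:10.1287/mnsc.2023.00889.

---

# Appendix

In Appendices A–D we condition on the covariate sequence and treat it as fixed.

In every period we generate two demands, $\bar y_t$ at price $\bar p_t$ and $\tilde y_t$ at price $\tilde p_t$. The seller sees only the one for the posted price. We define $Z_t$ from $\bar y_t$ and $X_t$ from $\tilde y_t$ in all periods.

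Let $\mathcal F_{t-1}$ be generated by everything drawn before $(\omega_t,\xi_t,\bar y_t,\tilde y_t)$. Given $\mathcal F_{t-1}$, these four variables are independent. The current phase, both estimates, $\bar p_t$, $\tilde p_t$, $e_t$ and $\delta_t$ are $\mathcal F_{t-1}$-measurable.

Both estimates lie in the $\ell_1$-ball of radius $C_\theta$. For two points $\nu,\nu'$ of that ball and any feature vector $x$ used by CADP, we have $|x^\top(\nu-\nu')|\le G$.

## A. Properties of the Calibrated Price

**Lemma EC.1.** *A price satisfying (6) can be found in $O(\log T)$ bisection steps, and*
$$r_t(p_t^*)-r_t(\bar p_t)\le C(e_t^2+\delta_t^2+T^{-2}).$$
*Moreover $|Z_t|,|X_t|\le1$, and*
$$\mathbb E[Z_t\mid\mathcal F_{t-1}]=\lambda_t'e_t,\qquad g_t:=\mathbb E[X_t\mid\mathcal F_{t-1}]=\lambda_t\delta_t+\varepsilon_t,$$
*where $\lambda_t,\lambda_t'\in[\lambda_-,\lambda_+]$ and $|\varepsilon_t|\le H_+|e_t|$.*

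**Proof.** The function $p\mapsto p-\varphi(\hat u_t(p)-\hat b_tp,\hat b_t)$ is $C$-Lipschitz. It is nonpositive at $p_l$ and nonnegative at $p_u$, so bisection applies.

Since $a_t=u_t(\bar p_t)-b_t\bar p_t$, (2) and (6) give
$$|p_t^*-\bar p_t|\le C_\varphi\big(|e_t-\delta_t\bar p_t|+|\delta_t|\big)+1/T.$$
The revenue bound now follows from the second part of (2).

Both $\sigma$ and $H$ take values in $(0,1)$, so the signals are bounded by $1$. Differentiating under the integral in the exponential family shows that $H$ is smooth, with $H'(u)=\mathrm{Cov}_u(\sigma(y),y)/\phi$. This is positive, because $\sigma$ is strictly increasing and $\mathrm{Var}_u(y)=\phi\psi''(u)>0$.

All arguments of $H$ lie in $[-2G,2G]$. The formula for $Z_t$ is the mean value theorem. For $X_t$, note that
$$u_t(\tilde p_t)-\{\hat u_t(\bar p_t)+\hat b_t(\tilde p_t-\bar p_t)\}=e_t+\delta_t(\tilde p_t-\bar p_t).$$
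Hence $g_t=H'(u)\{|\tilde p_t-\bar p_t|\,\delta_t\pm e_t\}$ for some $u\in[-2G,2G]$. Finally, $(p^{(2)}-p^{(1)})/2\le|\tilde p_t-\bar p_t|\le p_u-p_l$. ∎

## B. Estimation with a Biased Signal

We first record an elementary inequality. Suppose that $g=\lambda\delta+\varepsilon$ with $\lambda\in[\lambda_-,\lambda_+]$, and that $\Delta=\delta+\zeta$. Then
$$\tfrac12\eta_0\Delta g-\tfrac32\eta_0^2\Delta^2\ge c\,\delta^2-C(\varepsilon^2+\zeta^2). \tag{EC.1}$$
To see this, write $g=\lambda\Delta+\varepsilon'$ with $\varepsilon'=\varepsilon-\lambda\zeta$. As $\eta_0\le\lambda_-/6$, the left side is at least
$$\frac{\eta_0\lambda_-}4\Delta^2-\frac{\eta_0}2|\Delta\varepsilon'|\ge\frac{\eta_0\lambda_-}8\Delta^2-\frac{\eta_0}{2\lambda_-}\varepsilon'^2.$$
Now use $\Delta^2\ge\delta^2/2-\zeta^2$.

**Lemma EC.2.** *Run the estimator (4) in dimension $k$, with predictable features $x_t$ satisfying $2C_\theta\|x_t\|_\infty\le G$, signals $X_t\in[-1,1]$, and update indicators $\iota_t\in\{0,1\}$. Let $I\subseteq[T]$ be a fixed interval of length $n$, and let $\tau$ be a stopping time. Let $\nu^*$ satisfy $\|\nu^*\|_1\le C_\theta$ and $\|\nu^*\|_0\le m$, where $m\in[k]$. Put $\delta_t=x_t^\top(\nu^*-\hat\nu_t)$.*

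*Suppose that for some $\rho\in(0,1]$ and all $t\in I$ with $t\le\tau$,*
$$\mathbb E[\iota_t\mid\mathcal F_{t-1}]=\rho,\qquad \mathbb E[\iota_tX_t\mid\mathcal F_{t-1}]=\rho g_t,\qquad g_t=\lambda_t\delta_t+\varepsilon_t,\qquad\lambda_t\in[\lambda_-,\lambda_+].$$
*Then, with $\ell=\log(Tk)$ and sums over $\{t\in I:t\le\tau\}$,*
$$\mathbb E\sum\delta_t^2\le C\,\mathbb E\sum\varepsilon_t^2+C\min\big\{m\ell/\rho,\ \sqrt{n\ell/\rho}\big\}.$$
*With the prior $\mu_1$, the bound holds with the minimum replaced by its second entry.*

**Proof.** Write $\Delta_t(\nu)=x_t^\top(\nu-\hat\nu_t)$. The definition of $\hat\nu_t$ gives $\sum W(\eta,\nu)\eta\Delta_t(\nu)=0$. Also $|\eta\Delta_t(\nu)X_t|\le1/2$. So $W$ is always a probability vector, and $W\ge\mu/T$.

Follow one weight through the periods under consideration. Since $(1-1/T)^T\ge1/4$,
$$1\ge\frac{\mu(\eta,\nu)}{4T}\prod\{1+\eta\Delta_t(\nu)X_t\}^{\iota_t}.$$
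Take logarithms, use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and take expectations. As $\{t\le\tau\}\in\mathcal F_{t-1}$, we obtain
$$\mathbb E\sum\big\{\eta\Delta_t(\nu)g_t-\eta^2\Delta_t(\nu)^2\big\}\le\frac1\rho\log\frac{4T}{\mu(\eta,\nu)}. \tag{EC.2}$$

*First entry.* Round each coordinate of $\nu^*$ toward zero to get $\nu\in\mathcal G_m(k)$. Then $\Delta_t(\nu)=\delta_t+\zeta_t$ with $|\zeta_t|\le G/T$, and $\log(4T/\mu(\eta_0,\nu))\le Cm\ell$. With $\eta=\eta_0$, each summand in (EC.2) is at least twice the left side of (EC.1). This gives the bound with $m\ell/\rho$.

*Second entry.* If $n<\ell/\rho$, then $\sum\delta_t^2\le G^2n\le G^2\sqrt{n\ell/\rho}$. Otherwise $\sqrt{\ell/(\rho n)}\in[2^{-J},1]$. So some learning rate $\eta$ in the support of $\mu_1$ is within a factor $2$ of $\eta_0\sqrt{\ell/(\rho n)}$.

Write $\nu^*$ as a convex combination of the vertices, and average (EC.2) with the same coefficients. Since $\Delta_t(\cdot)$ is affine, this gives
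$$\eta\,\mathbb E\sum\delta_tg_t\le C\ell/\rho+\eta^2G^2n.$$
Divide by $\eta$ and use $\delta_tg_t\ge\lambda_-\delta_t^2/2-\varepsilon_t^2/(2\lambda_-)$. This argument uses only the atoms of $\mu_1$. ∎

## C. Proof of Proposition 1

Whenever $\Phi(k)\le T$,
$$k\,m(k)LT\le2\Phi(k)^2. \tag{EC.3}$$
Indeed, if $\Phi(k)^2=s_\beta kTL$, use $m(k)\le s_\beta$. Otherwise $\Phi(k)^3=kLT^2$, and we use $m(k)\le2T/\Phi(k)$. Taking $k=J$ gives
$$JD\le16B_0,\qquad J\gamma_iT\le B_0\le T. \tag{EC.4}$$
Note also that $1\le B_0\le B_*$.

**Step 1: A virtual run.** Fix $i$. Condition on the history up to the start $t_0$ of phase $i$, before its variables $U_I$ are drawn. Define a *virtual run* in which both estimators continue until $T$ with rate $\rho_i$ and all alarms are ignored.

The forecaster is driven by $(\omega_t,\bar y_t)$, and the tracker by $(\omega_t\xi_t,\tilde y_t)$. Neither update depends on which intervals are audited. So the virtual run, including all its values $X_t$, $V(I)$ and $\chi(I)$, is independent of $(U_I)$.

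The real run agrees with the virtual run on $\mathcal T_i=[t_0,\tau]$. Since $\chi(I)\le D$, any interval with $U_I<\chi(I)/(16B_i)$ is audited. Hence $\tau$ is the smallest right endpoint of such an interval, or $T$ if there is none.

**Step 2: The alarm probability.** Let $Q(t)$ be the sum of $\chi(I)$ over the dyadic intervals contained in $[t_0,t]$, with $Q(t_0-1)=0$. The interval $[t_0,t]$ is a disjoint union of at most $J$ maximal dyadic intervals. By telescoping, $Q(t)$ is the sum of their $V$-values. So (9) gives
$$Q(t)\le V([t_0,t])\le Q(t)+JD.$$

Condition further on the virtual run, and put $h_t=\{Q(t)-Q(t-1)\}/(16B_i)$. At most $J$ dyadic intervals end at $t$, so $h_t\le J\gamma_i\le1$. Consider the event that some interval ending at $t$ has $U_I<\chi(I)/(16B_i)$. Its probability lies between $1-e^{-h_t}\ge h_t/2$ and $h_t$, and it is independent of $\{\tau\ge t\}$. Also,
$$\sum_t\mathbb P(\tau\ge t)\,h_t=\frac{\mathbb EQ(\tau)}{16B_i}.$$
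Therefore $16B_i\,\mathbb P(\text{alarm})\le\mathbb EQ(\tau)\le32B_i\,\mathbb P(\text{alarm})$.

Phase $i+1$ starts only after an alarm. Removing all conditioning, setting $V(\varnothing)=0$ and using (EC.4), we get
$$16B_iP_{i+1}\le\mathbb EV(\mathcal T_i)\le48B_iP_i. \tag{EC.5}$$

**Step 3: A deviation bound.** Condition again only on the history before the phase. In the virtual run, $\omega_tX_t\in[-1,1]$ has conditional mean $g_t/2$. By Hoeffding's lemma, for each fixed $I\subseteq[t_0,T]$, each $\nu$ and each sign,
$$\mathbb E\exp\Big[\sum_{t\in I}\big\{\pm\eta_0\Delta_t(\nu)(\omega_tX_t-g_t/2)-\tfrac12\eta_0^2\Delta_t(\nu)^2\big\}\Big]\le1.$$
Let $\mathcal A_i$ be the event that, for all such $I$ and all $\nu\in\mathcal G_{m(J)}(q)$,
$$\Big|\sum_{t\in I}\eta_0\Delta_t(\nu)(\omega_tX_t-g_t/2)\Big|\le\tfrac12\sum_{t\in I}\eta_0^2\Delta_t(\nu)^2+\mathrm{pen}(\nu). \tag{EC.6}$$
By Markov's inequality and a union bound, $\mathcal A_i$ fails with conditional probability at most
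$$2T^2\sum_{m\ge1}(Tq)^{3m}(Tq)^{-8m}\le3T^{-3}.$$
We always have $V(\mathcal T_i)\le T/4$ and $\sum_t\delta_t^2\le G^2T$. So the failure of $\mathcal A_i$ contributes at most $CP_i$ to $\mathbb EV(\mathcal T_i)$ and to $\mathcal L_i$.

**Step 4: Part (i).** On $\mathcal A_i$,
$$S_I(\nu)-\mathrm{pen}(\nu)\le\sum_{t\in I}\big\{\tfrac12\eta_0\Delta_t(\nu)g_t-\tfrac12\eta_0^2\Delta_t(\nu)^2\big\}\le\tfrac18\sum_{t\in I}g_t^2.$$
By Lemma EC.1, it follows that $V(\mathcal T_i)\le C\sum_{t\in\mathcal T_i}(\delta_t^2+e_t^2)$. The left inequality in (EC.5) now gives (i).

**Step 5: Part (ii).** Let $m_*=m(K_\beta+J)$, so that $m_*\le m(J)$. We choose points $\nu_t\in\mathcal G_{m_*}(q)$, constant on each $\beta$-segment, such that $\zeta_t=w_t^\top(\nu_t-\beta_t)$ satisfies
$$\sum_{t=1}^T\zeta_t^2\le CB_*. \tag{EC.7}$$

If $m_*=s_\beta$, round $\beta_t$ toward zero, which gives $|\zeta_t|\le G/T$.

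Otherwise $m_*\ge T/B_*$, and we use Maurey's argument (Pisier 1981). On a $\beta$-segment $I$, write $\beta_t$ as the mean of a random vertex of the $\ell_1$-ball. Let $\nu$ be the average of $m_*$ independent copies of that vertex. Then $\nu$ is $m_*$-sparse and lies in the ball, and
$$\mathbb E\sum_{t\in I}\{w_t^\top(\nu-\beta_t)\}^2\le G^2|I|/m_*.$$
Pick a realization that meets this bound and round it toward zero. Summing over segments gives (EC.7).

Suppose that the $\beta$-segments cut $\mathcal T_i$ into $k_i$ intervals. Use these intervals and the points $\nu_t$ as the family in (8). Since $\Delta_t(\nu_t)=\delta_t+\zeta_t$, (EC.6) and (EC.1) show that on $\mathcal A_i$,
$$\begin{aligned}V(\mathcal T_i)&\ge\sum_{t\in\mathcal T_i}\big\{\tfrac12\eta_0\Delta_t(\nu_t)g_t-\tfrac32\eta_0^2\Delta_t(\nu_t)^2\big\}-16k_im_*L\\&\ge c\sum_{t\in\mathcal T_i}\delta_t^2-C\sum_{t\in\mathcal T_i}(e_t^2+\zeta_t^2)-16k_im_*L.\end{aligned}$$

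The sum $\sum_ik_i$ is at most $K_\beta$ plus the number of phases. By (EC.3), $K_\beta m_*L\le2B_*$ and $m_*L\le2B_0$. Hence
$$m_*L\,\mathbb E\sum_ik_i\le2B_*+2\sum_iB_iP_i.$$
Take expectations in the bound on $V(\mathcal T_i)$ and sum over $i$. The right inequality in (EC.5), together with (EC.7) and Step 3, gives (ii). ∎

## D. Proof of the Regret Upper Bounds

**Proof of Theorem 1.** Since $J\le C\log T$, it suffices to prove $R_T\le C(B_*+\Psi)$. Each period contributes at most $C_r(p_u-p_l)^2$ to the regret, so we may assume $B_*\le T$.

*Decomposition.* Each period lies in at most $J$ dyadic intervals of a phase. Given that phase $i$ starts, its expected number of experiments is therefore at most $\rho_iT+J\gamma_iT\le2B_i$, by (EC.4). Lemma EC.1 gives
$$R_T\le C\Big(1+\sum_iB_iP_i+\sum_i\mathcal L_i+\sum_i\mathcal E_i\Big). \tag{EC.8}$$

*The forecaster.* Apply Lemma EC.2 on each of the at most $K$ segments where $\theta_t$ is constant. Take $k=d+q$, $\nu^*=\theta_t$, $m=(2s)\wedge k$, $\iota_t=1-\omega_t$, $\rho=1/2$, $\tau=T$ and signal $Z_t$. The error in that lemma is then $e_t$, and the bias is zero by Lemma EC.1. Summing over segments with the Cauchy–Schwarz inequality gives
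$$\sum_i\mathcal E_i\le C\Psi. \tag{EC.9}$$

*The tracker.* Condition on the history up to the start $t_0$ of phase $i$. Apply Lemma EC.2 to the intersection of each $\beta$-segment with $[t_0,T]$. Take $k=q$, $\nu^*=\beta_t$, $m=s_\beta$, $\iota_t=\omega_t\xi_t$ and $\rho=\rho_i/2$, and let $\tau$ be the last period of the phase. By Lemma EC.1 and Cauchy–Schwarz,
$$\mathcal L_i\le C\mathcal E_i+CP_i\min\big\{K_\beta s_\beta L/\rho_i,\ \sqrt{K_\beta TL/\rho_i}\big\}.$$

Suppose that $B_i\ge B_*$, so that $\rho_i\ge B_*/T$. If $B_*^2=s_\beta(K_\beta+J)TL$, the first entry of the minimum is at most $B_*$. Otherwise $B_*^3=(K_\beta+J)LT^2$, and the second entry is at most $B_*$. In both cases $\mathcal L_i\le C(\mathcal E_i+B_*P_i)$.

*The budgets.* Insert this bound into Proposition 1(i). For some constant $C_1\ge1$,
$$B_{i+1}P_{i+1}\le C_1(B_*P_i+\mathcal E_i)\qquad\text{whenever }B_i\ge B_*.$$
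Let $i_0$ be the first index with $B_{i_0}\ge2C_1B_*$. Then $\sum_{i\le i_0}B_i\le8C_1B_*$, and for $i\ge i_0$,
$$B_{i+1}P_{i+1}\le\tfrac12B_iP_i+C_1\mathcal E_i.$$
There are at most $T$ phases, so all sums are finite. Summing over $i\ge i_0$ and rearranging gives
$$\sum_iB_iP_i\le C\Big(B_*+\sum_i\mathcal E_i\Big).$$
By Proposition 1(ii), $\sum_i\mathcal L_i$ obeys a bound of the same form. Substituting both bounds and (EC.9) into (EC.8) proves the theorem. ∎

**Proof of Corollary 1.** For the first claim, put $q=s_\beta=1$ in Theorem 1.

The forecaster's prior enters the proof only through (EC.9). With the prior $\mu_1$, Lemma EC.2 gives (EC.9) with $\sqrt{KT\log(Td)}$ in place of $\Psi$.

In this version the forecaster has $O(d\log T)$ atoms. The tracker has $O(T)$ atoms, since $|\mathcal G_1(1)|=2T+1$. The value $V(I)$ is computed by scanning $I$ with the recursion
$$F_t(\nu)=S_{\{t\}}(\nu)+\max\{F_{t-1}(\nu),\ V_{t-1}-\mathrm{pen}(\nu)\},\qquad V_t=\max\{V_{t-1},\ \max_\nu F_t(\nu)\},$$
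started from $F=-\infty$ and $V=0$. This takes $O(|I|T)$ operations. The dyadic intervals completed during all phases have total length at most $JT$. Drawing the variables $U_I$ takes $O(T)$ operations in each of at most $T$ phases. Adding the bisection steps gives the stated counts. ∎

## E. Proof of Theorem 2

We prove the two terms separately. This suffices, because their maximum is at least half their sum.

**Lemma EC.3.** *Let $v$ be uniform on the $2N$ signed standard basis vectors of $\mathbb R^N$, and put $\ell=\log(2N)$. For any observation $\mathcal D$,*
$$\mathbb E\big\|\mathbb E[v\mid\mathcal D]\big\|_2^2\le2\,\mathsf I(v;\mathcal D)/\ell,$$
*where $\mathsf I$ denotes mutual information.*

**Proof.** Let $\bar v=\mathbb E[v\mid\mathcal D]$, and let $\mathrm{KL}$ be the divergence of the posterior from the prior. Apply the Donsker–Varadhan inequality to the function $v\mapsto\ell\,\bar v^\top v$. Since $\cosh(\ell x)-1\le x^2(\cosh\ell-1)$ for $|x|\le1$,
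$$\ell\|\bar v\|_2^2\le\mathrm{KL}+\log\Big(\frac1N\sum_{l=1}^N\cosh(\ell\bar v_l)\Big)\le\mathrm{KL}+\frac{\cosh\ell-1}N\|\bar v\|_2^2.$$
By Cauchy–Schwarz,
$$\frac{\cosh\ell-1}N=(1-e^{-\ell})^2=\Big(\int_0^\ell e^{-x}dx\Big)^2\le\frac\ell2.$$
Rearrange and take expectations. ∎

**A common construction.** Let the nonconstant coordinates of $z_t$ be independent uniform signs, independently over $t$. Choose $m$ disjoint groups of $N$ coordinates, and write $z^{(j)}$ for the $j$th group. Put $\ell=\log(2N)$. Let $v_1,\dots,v_m$ be independent and distributed as in Lemma EC.3. For $\epsilon>0$ with $m\epsilon^2\le1/4$, set
$$f_v(z)=\frac\epsilon{\sqrt m}\sum_{j=1}^mv_j^\top z^{(j)}.$$
Then $\mathbb Ef_v^2=\epsilon^2$. The coefficient vector of $f_v$ has $\ell_1$-norm at most $1/2$, so $|f_v|\le1/2$.

Demand is
$$y_t=2-p_t+A(p_t)f_v(z_t)+N(0,1),\qquad\text{where }A(p)=1\ \text{ or }\ A(p)=p-1.$$
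In both cases $\|\theta_t\|_1\le4$ and $(a_t,b_t)$ lies in the required rectangle. We divide time into blocks of length $n$ and draw a fresh $v$ for each block. Any leftover periods keep the last parameter.

Fix a block, and let $R$ be its regret averaged over the prior. Let $\mathcal D$ consist of the policy's random seed and all data up to the end of the block. Put $\mathcal I=\sum_j\mathsf I(v_j;\mathcal D)$.

The $v_j$ are independent, so $\mathsf I(v_j;\mathcal D)\le\mathsf I(v_j;\mathcal D\mid v_{-j})$. The latter is at most the average divergence of the law of $\mathcal D$ given $v$ from the law obtained by setting $v_j=0$. Since $(v_j^\top z^{(j)})^2=1$, the chain rule shows that this average equals $\frac{\epsilon^2}{2m}\mathbb E\sum_tA(p_t)^2$, with the sum over the block. Hence
$$\mathcal I\le\frac{\epsilon^2}2\,\mathbb E\sum_tA(p_t)^2. \tag{EC.10}$$

Let $\hat f_t$ be any function of $z_t$, the seed and the data before $t$. Let $\bar v_j$ be the posterior mean of $v_j$ given the seed and the data before $t$. The coordinates of $z_t$ are orthonormal in $L^2$, and $z_t$ is independent of $v$ and of the past. So the best predictor of $f_v(z_t)$ is $f_{\bar v}(z_t)$. Lemma EC.3 and data processing give
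$$\mathbb E\{\hat f_t-f_v(z_t)\}^2\ge\frac{\epsilon^2}m\sum_j\big(1-\mathbb E\|\bar v_j\|_2^2\big)\ge\epsilon^2\Big(1-\frac{2\mathcal I}{m\ell}\Big). \tag{EC.11}$$

**The baseline term.** Take $A\equiv1$ and $K$ blocks of length $n=\lfloor T/K\rfloor$. Take $N=\lfloor d/s\rfloor$, so that $\ell=\ell_\alpha$ and $n\ge T/(2K)\ge\ell/2$. Set
$$m=(s-1)\wedge\big\lceil\sqrt{n/\ell}\,\big\rceil,\qquad \epsilon^2=\frac{m\ell}{16n}.$$
Then $m\le2\sqrt{n/\ell}$, so $m\epsilon^2\le1/4$. The groups fit among the nonconstant coordinates, because $mN\le d-1$. Here $b_t\equiv-1$ and $\|\alpha_t\|_0\le s$, so every instance belongs to $\mathcal P$.

By (EC.10), $\mathcal I\le m\ell/32$. The optimal price is $1+f_v(z_t)/2$. The loss in period $t$ is therefore $\{\hat f_t-f_v(z_t)\}^2/4$, where $\hat f_t=2(p_t-1)$. By (EC.11), $R\ge n\epsilon^2/8=m\ell/128$. Summing over the blocks gives
$$\sup_{\mathcal P}R_T\ge c\min\{Ks\ell_\alpha,\ \sqrt{KT\ell_\alpha}\}.$$

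**The sensitivity term.** Take $A(p)=p-1$ and $K_\beta$ blocks of length $n=\lfloor T/K_\beta\rfloor$. Take $N=\lfloor q/s_\beta\rfloor$, so that $\ell=\ell_\beta$ and $n\ge T/(2K_\beta)\ge\ell/2$.

If $q\ge2$, let $m=(s_\beta-1)\wedge\lceil(n/\ell)^{1/3}\rceil$ and place the groups among coordinates $2,\dots,q$. If $q=1$, let $m=1$ and use the constant coordinate as the only group. In both cases $m^3\ell\le8n$. So the choice
$$\epsilon^2=\frac1{12}\sqrt{\frac{m\ell}n}$$
satisfies $m\epsilon^2\le1/4$. Both $\alpha_t$ and $\beta_t$ are $s_\beta$-sparse and have at most $K_\beta$ segments. Hence every instance belongs to $\mathcal P$.

Write $f=f_v(z_t)$. Then $a_t=2-f$ and $b_t=f-1$. The optimal price and the loss are
$$p_t^*=1+\frac f{2(1-f)},\qquad (1-f)(p_t-p_t^*)^2\ge\tfrac12(p_t-p_t^*)^2.$$
As $|p_t^*-1|\le|f|$, we have $(p_t-1)^2\le2(p_t-p_t^*)^2+2f^2$. So (EC.10) gives
$$\mathcal I\le\epsilon^2(2R+n\epsilon^2).$$

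On $[-1/2,1/2]$, the map $f\mapsto p_t^*$ has derivative at least $2/9$. Let $\hat f_t$ be its inverse, evaluated at $p_t$ clipped to the range of the map. The loss in period $t$ is then at least $\frac2{81}(\hat f_t-f)^2$.

If $R\le n\epsilon^2$, then $\mathcal I\le3n\epsilon^4=m\ell/48$, and (EC.11) gives $R\ge n\epsilon^2/81$. If $R>n\epsilon^2$, the same bound is immediate. Thus $R\ge\sqrt{nm\ell}/972$. Summing over the blocks gives
$$\sup_{\mathcal P}R_T\ge c\min\big\{\sqrt{s_\beta K_\beta T\ell_\beta},\ (K_\beta\ell_\beta)^{1/3}T^{2/3}\big\}.\qquad∎$$
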